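# Exact decorrelation for high dimensional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decorrelation methods multiply a regression by a matrix computed from the design, so that variable selection can proceed as if the predictors were independent. The transformed observations are in general dependent and heteroscedastic, and some correlation survives. We determine when all of these defects can be removed. We seek a matrix with orthonormal rows that turns $n$ observations with $N(0,\Sigma)$ predictors into $m$ independent observations with independent Gaussian predictors, the same coefficients and the same error law, up to a vanishing error in total variation. Suppose that $\Sigma$ is known and that its smallest and median eigenvalues are comparable. In every dimension $p$, the problem then has a sharp threshold at
$$n=p-(\operatorname{tr}\Sigma^{-1/2})^2/\operatorname{tr}\Sigma^{-1}.$$
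Above the threshold, $m$ can be proportional to $n$, and a polynomial-time algorithm achieves this when $p=O(n)$. Below it, no procedure can produce even one such observation. We also characterize when $m\sim n$ is possible, find the largest $m$ for approximate factor models, and bound the loss for non-Gaussian designs. After exact decorrelation, forward regression selects the true model with no restriction on the largest eigenvalue of $\Sigma$.

## 1 Introduction

### 1.1 Problem formulation

Variable selection is best understood when the predictors are independent, whereas the predictors in applications are often strongly correlated. Consider the model
$$Y=X\beta+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n),\tag{1}$$
where $X$ is an $n\times p$ random matrix independent of $\varepsilon$. A popular remedy for correlation is to replace $(X,Y)$ by $(AX,AY)$, where $A$ is computed from $X$.

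The decorrelated forward regression of Jiang, Ma and Wang (2024) takes $A=(XX^\top/p+\lambda I)^{-1/2}$. Those authors note that the new observations are dependent and heteroscedastic, and that this obstructs the analysis. Their guarantee is a superset of the true model, with a size bound that grows with the condition number of the covariance matrix.

This raises a basic question. Can the observations be recombined into a genuine independent sample with independent predictors, and how many observations does this cost? If they can, every result on independent Gaussian designs applies to the recombined data, for every procedure and every $\beta$.

### 1.2 Main results and contributions

For a design with independent $N(0,\Sigma)$ rows, the answer is governed by
$$\mathcal D=\mathcal D(\Sigma)=p-\frac{(\operatorname{tr}\Sigma^{-1/2})^2}{\operatorname{tr}\Sigma^{-1}}.\tag{2}$$
Our contributions are as follows.

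(i) If $n$ exceeds $\mathcal D$ by a fixed factor, we obtain a sample with independent predictors whose size is proportional to $n$. If $n$ falls short by a fixed factor, no procedure, linear or not, yields one such observation (Theorem 1).

(ii) For $K$ strong factors together with weak but widespread residual correlation, the largest attainable sample size is asymptotically $(\sqrt{n-K}-\sqrt{\mathcal D-K})^2$ (Theorem 2).

(iii) For arbitrary designs, we bound the number of lost observations by an operator norm measure of distance from the Gaussian law (Theorem 3). This inequality converts approximate decorrelation into exact decorrelation, and it is our main new tool.

(iv) Forward regression on the new sample selects the true model, with no false positives (Corollary 1).

### 1.3 Related literature

Transformations built from $XX^\top$ were studied by Jia and Rohe (2015), Wang and Leng (2016), Wang, Dunson and Leng (2016), and Ćevid, Bühlmann and Meinshausen (2020). Fan, Ke and Wang (2020) adjust for estimated factors. These works verify the design conditions needed by a particular selection method. Transformations of the columns, as in Kelner et al. (2021), change the coefficients.

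The closest work is Nouraie and Muller (2026); see also Li and Fithian (2021). For a fixed design, they study matrices with orthonormal rows that make the columns exactly orthogonal. Such matrices exist when $X$ has full rank and $n\ge 2p-1$, and they cannot exist when $p>n$. We ask for independence in law, which remains attainable when $p\gg n$.

Random sketches also produce Gaussian designs (Zhou, Lafferty and Wasserman, 2007; Dereziński, 2023), but they preserve the correlation. Total variation reductions between statistical models are developed by Brennan and Bresler (2019) and Lou, Bresler and Pananjady (2025). Projection pursuit asks which empirical distributions a bounded number of adaptive projections can display (Bickel, Kur and Nadler, 2018). Montanari and Zhou (2022) give Wasserstein bounds for that problem, and $\mathcal D$ is itself a squared Wasserstein distance between Gaussian laws. We must prescribe the whole joint law of order $n$ projections.

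Our proofs use three existing ideas. These are the second moment calculation for spiked matrices (Perry et al., 2018), Ornstein–Uhlenbeck interpolation (Otto and Villani, 2000), and simultaneous scalar compressions of matrices (Lau et al., 2018).

### 1.4 Organization and notation

Section 2 states the results, Section 3 gives examples, and Section 4 discusses limitations. All proofs are in the Supplementary material.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $|M|=(MM^\top)^{1/2}$. The set of $m\times n$ matrices with orthonormal rows is $\mathcal O_{m,n}$. A random matrix is *standard* if its entries are independent $N(0,1)$, and $\gamma_m$ is the law of a standard $m\times p$ matrix. A GOE matrix is $(Z+Z^\top)/\sqrt2$ with $Z$ standard and square. Eigenvalues are in decreasing order. Limits are taken as $n\to\infty$, with $p$ and $\Sigma$ depending on $n$.

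## 2 Methodology

### 2.1 Exact decorrelation

Call $X'$ a *compression* of $X$ if $X'=PX$ for some $P\in\mathcal O_{m,n}$. For laws $\nu$ on $\mathbb R^{n\times p}$ and $\mu$ on $\mathbb R^{m\times p}$, define
$$\delta(\nu,\mu)=\min\Pr(X'\text{ is not a compression of }X),$$
where the minimum is over couplings of $X\sim\nu$ and $X'\sim\mu$.

Given an optimal coupling, we can draw $P$ from its conditional law given $X$, without looking at $Y$. Then $P\varepsilon$ is standard and independent of $PX$. Hence, for all $\beta$ and $\sigma$, the pair $(PX,PY)$ is within total variation distance $\delta(\nu,\mu)$ of model (1) with design law $\mu$.

Let $\nu_{n,\Sigma}$ be the law of $n$ independent $N(0,\Sigma)$ rows, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$. Put
$$v=\Big(\frac{\operatorname{tr}\Sigma^{-1/2}}{\operatorname{tr}\Sigma^{-1}}\Big)^2,\qquad b_j=\sqrt{v/\lambda_j},\qquad \delta_{n,m}=\delta(\nu_{n,\Sigma},\nu_{m,vI}).$$
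This value of $v$ minimizes $\sum_j(b_j-1)^2$, and
$$\sum_j b_j=\sum_j b_j^2=p-\mathcal D,\qquad \sum_j(b_j-1)^2=\mathcal D.\tag{3}$$

When $p=O(n)$, the following algorithm constructs $P$.

> **Algorithm 1: Exact decorrelation**
>
> **Initialization.** Input $(X,Y)$, $\Sigma$ and small constants $\eta,\theta$. Express the columns in the eigenbasis of $\Sigma$ and divide them by $\sqrt v$.
>
> **(i) Factor removal.** For each $j$ with $b_j<\eta$, draw $F_j\sim N((1-b_j^2)X_j,(1-b_j^2)I)$. Compress onto the orthogonal complement of these vectors, and reset these $b_j$ to one.
>
> **(ii) Rounding.** For $i=1,\dots,\lceil2\log_2n\rceil$, take the columns for which the $i$th binary digit of the fractional part of $\theta^{-1}\log b_j$ is one. Use Lemma 6 to multiply their standard deviations by $\exp(\theta2^{-i})$.
>
> **(iii) Gram matching.** Group the columns by their rounded variances. Simulate a target Gram matrix for each group, and match all of them by Lemma 3.
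>
> **Return** the product $P$ of the compressions, applied to the original $(X,Y)$.

### 2.2 Asymptotics of exact decorrelation

We use the following conditions.

- $(A_1)$ There is a constant $\kappa$ such that $\lambda_{\lceil p/2\rceil}\le\kappa\lambda_p$.
- $(A_2)$ For some $K=K_n$, we have $\max_{j\le K}b_j\to0$ and $\max_{j>K}|b_j-1|\to0$. Moreover, $K/n\to k<1$ and $(\mathcal D-K)/n\to r_0^2$ with $0<r_0<\infty$.

Condition $(A_1)$ holds for every correlation matrix whose smallest eigenvalue is bounded away from zero. It restricts neither $p$ nor $\lambda_1$. It implies
$$v\ge\lambda_p,\qquad b_j\le2\kappa,\qquad \sum_jb_j^2\ge p/(2\kappa).$$
Condition $(A_2)$ describes an approximate factor model. It forces $p/n\to\infty$ and implies $(A_1)$.

**Theorem 1.** Assume Condition $(A_1)$.

(i) If $\limsup\mathcal D/n<1$, then $\delta_{n,\lfloor cn\rfloor}\to0$ for some $c>0$. If also $p=O(n)$, Algorithm 1 achieves this in polynomial time, counting Gaussian sampling and eigendecomposition as elementary operations.

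(ii) If $\liminf\mathcal D/n>1$, then $\delta_{n,1}\to1$. More generally, let any Markov kernel that does not depend on $\beta$ map $(X,Y)$ to a pair $(x',y')$. Compare its output with the model $x'\sim N(0,v'I)$, $y'=x'^\top\beta+\sigma'\varepsilon'$, where $\varepsilon'$ is an independent $N(0,1)$ variable and $v',\sigma'>0$ are arbitrary. The supremum over $\beta\in\mathbb R^p$ of the total variation distance tends to one.

(iii) There exists $m$ with $m/n\to1$ and $\delta_{n,m}\to0$ if and only if $\mathcal D/n\to0$ and $\lambda_p/v\to1$.

**Theorem 2.** Assume Condition $(A_2)$ and let $m/n\to t\in(0,1]$. Then $\delta_{n,m}\to0$ if $\sqrt t+r_0<\sqrt{1-k}$, and $\delta_{n,m}\to1$ if $\sqrt t+r_0>\sqrt{1-k}$.

**Remark 1.** The two kinds of correlation are paid for differently. Each strong factor subtracts one from the sample size. Widespread weak correlation subtracts from its square root.

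The next theorem is nonasymptotic, and it does not require Gaussian or independent rows.

**Theorem 3.** There is an absolute constant $C$ such that the following hold for all $1\le m\le n$ and all $p$.

(a) Let $\nu$ be the law of $A+\sqrt\tau Z$, where $0<\tau<1$ and $Z$ is standard and independent of $A$. For any coupling of $A$ with a standard matrix $G$,
$$\delta(\nu,\gamma_m)\le\frac{C\sqrt{n/\tau}\;E\|A-\sqrt{1-\tau}\,G\|}{n-m+1}.$$

(b) If $\nu$ has a finite mean and a positive $C^1$ density $\pi$, then
$$\delta(\nu,\gamma_m)\le\frac{C\sqrt n\;E_\nu\|X+\nabla\log\pi(X)\|}{n-m+1}.$$

In particular, for every $\Sigma$,
$$\delta(\nu_{n,\Sigma},\gamma_m)\le C\,\frac{\sqrt n\,\|\Sigma-I\|_F+n\|\Sigma-I\|}{n-m+1}.\tag{4}$$

**Remark 2.** Without compression, $\nu_{n,\Sigma}$ is close to $\gamma_n$ only when $\|\Sigma-I\|_F=o(n^{-1/2})$. By (4), giving up a vanishing fraction of the sample relaxes this to $\|\Sigma-I\|_F=o(n^{1/2})$ and $\|\Sigma-I\|\to0$.

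Finally, let $\mathcal S$ be the support of $\beta$, $s=|\mathcal S|\ge1$ and $\beta_{\min}=\min_{j\in\mathcal S}|\beta_j|$.

**Corollary 1.** Suppose that $\delta_{n,m}\to0$, $\sigma>0$, $p\to\infty$ and $\log s=o(\log p)$. Suppose also that, for a fixed $\epsilon>0$,
$$m\ge(2+\epsilon)\{s+\sigma^2/(v\beta_{\min}^2)\}\log p.$$
Run forward regression on $(PX,PY)$. Stop when no predictor reduces the residual sum of squares by a fraction larger than $(2+\epsilon/2)\log(p)/m$. With probability tending to one, the procedure stops after $s$ steps and returns $\mathcal S$.

**Remark 3.** This sample size agrees with the Lasso threshold for independent predictors (Wainwright, 2009). No irrepresentable condition is needed. Under Theorem 1(iii), $m$ may be replaced by $n$.

## 3 Examples

The values below come from the formulas, not from simulation.

**Example 1 (autoregressive correlation).** Let $\Sigma=(\rho^{|i-j|})$ with fixed $\rho\in[0,1)$. By Szegő's theorem,
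$$\frac{\mathcal D}{p}\to1-\frac1{1+\rho^2}\Big(\frac1{2\pi}\int_0^{2\pi}|1-\rho e^{i\omega}|\,d\omega\Big)^2.$$
The limit is $0.095$ at $\rho=0.5$ and $0.168$ at $\rho=0.8$. It increases to $1-8/\pi^2\approx0.189$ as $\rho\to1$. Thus $n\ge0.19p$ permits exact decorrelation in polynomial time for every fixed $\rho$. If $\rho>0$ and $p/n\to\infty$, exact decorrelation is impossible.

**Example 2 (factor models).** Let $\Sigma=I+FF^\top$ with $F$ of rank $K$. Then $\mathcal D\le K$, and decorrelation is asymptotically lossless if $K=o(\min\{n,p\})$.

Now let $p/n\to\infty$ and $K/n\to k<1$, and let the nonzero singular values of $F$ diverge. Replace $I$ by an autoregressive matrix with $\rho\asymp\sqrt{n/p}$. Then $\mathcal D-K\sim p\rho^2/2$. The largest attainable $m$ is $(\sqrt{n-K}-\rho\sqrt{p/2})_+^2+o(n)$.

**Example 3 (non-Gaussian dependence).** Let $p=O(n)$ and $X=\sqrt{1-h}\,Z+\sqrt h\,A$. Here $Z$ is standard, and $A$ is any matrix independent of $Z$ with $E\|A\|=O(\sqrt n)$. If $h\to0$, Theorem 3(a) yields $(1-o(1))n$ independent Gaussian observations.

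## 4 Discussion

Exact decorrelation has a sharp feasibility boundary, and above it the output can be analysed as an ordinary independent sample. The results have four limitations.

First, the design law must be known, as for model-X knockoffs (Candès et al., 2018). The method of Jiang, Ma and Wang (2024) needs no such knowledge, and it is proposed for generalized mean models, which we do not treat.

Second, the constant $c$ given by our proof is very small, so Algorithm 1 is not a practical proposal at moderate sample sizes. When $p/n\to\infty$, our construction is not efficient.

Third, we determine the optimal ratio $m/n$ only under $(A_2)$ and in the lossless case.

Fourth, Theorem 1(ii) concerns simulation for all $\beta$. It does not rule out sparse recovery by other means.

## Supplementary material

### S1 Preliminaries

By gluing couplings, $\delta$ satisfies the triangle inequality. It is unchanged when both matrices are multiplied on the right by a fixed invertible matrix. We use four standard facts.

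**(F1)** (Strassen, 1965.) For closed $\mathcal A\subset\mathbb R^{m\times p}$, let $\mathcal A^+$ be the set of matrices with a compression in $\mathcal A$. The compression relation is closed, so
$$\delta(\nu,\mu)=\sup_{\mathcal A}\{\mu(\mathcal A)-\nu(\mathcal A^+)\}.$$

**(F2)** (Chevet's inequality, and Bernstein's inequality with a net; see Vershynin, 2018.) If $Z$ is standard with $n$ rows and $A$ is symmetric, then
$$E\|ZA\|\le\|A\|_F+\sqrt n\|A\|,\qquad E\|ZAZ^\top-(\operatorname{tr}A)I\|\le C(\sqrt n\|A\|_F+n\|A\|).$$

**(F3)** (Fan and Pall, 1957.) Let $M$ and $M'$ be symmetric of orders $n$ and $m$. Then $M'=PMP^\top$ for some $P\in\mathcal O_{m,n}$ if and only if $\lambda_{i+n-m}(M)\le\lambda_i(M')\le\lambda_i(M)$ for all $i\le m$. The matrix $P$ is constructed explicitly from eigendecompositions, one dimension at a time.

**(F4)** Let the $Z_\ell$ be independent standard $n\times q_\ell$ matrices with $q_\ell\ge m$. Let $P$ depend only on the matrices $Z_\ell Z_\ell^\top$ and on independent randomness. By right orthogonal invariance, we may write $PZ_\ell=|PZ_\ell|O_\ell$. Here the $O_\ell$ are uniform on $\mathcal O_{m,q_\ell}$, mutually independent, and independent of everything that determines $P$.

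### S2 Proof of Theorem 3

Let $u$ be uniform on the unit sphere of $\mathbb R^n$. Let $\mathcal F_n$ be the class of bounded Borel functions on $\mathbb R^{n\times p}$ such that
$$E_uf(X+uu^\top V)\ge f(X)-1\qquad\text{for all fixed }X,V\in\mathbb R^{n\times p}.\tag{5}$$

**Lemma 1.** If $f\in\mathcal F_n$, $s>0$ and $Z$ is standard, then $A\mapsto Ef(A+sZ)$ is Lipschitz in the operator norm with constant $C\sqrt n/s$.

*Proof.* By adding columns on which $f$ does not depend, we may assume $p\ge n$.

*Step 1.* For a standard $n\times n$ matrix $G$ and $\alpha\in\mathbb R$, put
$$\Lambda=\exp(\alpha\sqrt n\,u^\top Gu-\alpha^2n/2),\qquad\bar\Lambda=E_u\Lambda,\qquad M=nE_u(uu^\top\Lambda).$$
We claim that $\sup_nE\|M-I\|\to0$ as $\alpha\to0$.

The even moments of $\sqrt n\,u_1$ are at most those of $N(0,1)$. Hence $E\bar\Lambda=1$ and
$$E\bar\Lambda^2=E\exp(\alpha^2nu_1^2)\le(1-2\alpha^2)^{-1/2}.$$

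Work in an eigenbasis of $\alpha\sqrt n(G+G^\top)/2$, with eigenvalues $\mu_i$. In this basis $M$ is diagonal. The derivative of $u_iu_j\Lambda$ along the rotation field $u_i\partial_j-u_j\partial_i$ integrates to zero over the sphere, so
$$E_u\{(u_i^2-u_j^2)\Lambda\}=2(\mu_i-\mu_j)E_u(u_i^2u_j^2\Lambda).$$
Summing over $j$ gives $|M_{ii}-\bar\Lambda|\le\vartheta M_{ii}$, where $\vartheta=4|\alpha|\|G\|/\sqrt n$. Also $0\le M_{ii}\le n\bar\Lambda$. Therefore
$$\|M-I\|\le|\bar\Lambda-1|+\bar\Lambda\,(2\vartheta+n1\{\vartheta>1/2\}).$$
The claim follows from the Cauchy–Schwarz inequality and $\Pr(\|G\|>2\sqrt n+x)\le e^{-x^2/2}$.

*Step 2.* Define
$$L=\sup\Big\{\frac d{dx}Ef(A+s(Z+xV))\Big|_{x=0}:\ A\in\mathbb R^{n\times p},\ s>0,\ \|V\|\le n^{-1/2}\Big\}.$$
The derivative equals $E\{f(A+sZ)\langle Z,V\rangle\}$, so $L$ is finite. We must show that $L\le C$. It suffices to consider the extreme points $V=O/\sqrt n$ with $O\in\mathcal O_{n,p}$.

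Fix $A$, $s$ and $O$. Put $h(X)=f(A+sX)$ and $R=\sqrt n\,uu^\top O$, so that $ER=V$. Let $\Phi(x)=Eh(Z+xR)$. Then $\Phi'(0)$ is the derivative in question, and (5) gives $\Phi(x)\ge\Phi(0)-1$ for all $x$.

Write $Z=(Z_1+Z_2)/\sqrt2$ with independent standard $Z_1,Z_2$, and let $H(X)=Eh((X+Z_2)/\sqrt2)$. The definition of $L$ gives $|\langle\nabla H(X),U\rangle|\le L\sqrt n\|U\|$ for all $X$ and $U$. A Gaussian change of measure gives
$$\Phi'(x)=\sqrt2\,E\langle\nabla H(Z_1+\sqrt2xR),R\rangle=\sqrt2\,E\langle\nabla H(Z_1),MO/\sqrt n\rangle,$$
where $M$ is as in Step 1 with $G=Z_1O^\top$ and $\alpha=\sqrt2x$. Consequently
$$|\Phi'(x)-\Phi'(0)|\le\sqrt2L\,E\|M-I\|\le L/2$$
for $|x|\le x_0$, where $x_0>0$ is an absolute constant. Thus
$$-1\le\Phi(-x_0)-\Phi(0)\le-x_0\{\Phi'(0)-L/2\}.$$
Taking the supremum gives $L\le1/x_0+L/2$. ∎

Let $T_t$ be the Ornstein–Uhlenbeck semigroup. By Lemma 1, every $f\in\mathcal F_n$ satisfies
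$$|\langle\nabla T_tf,U\rangle|\le C\sqrt n\,(e^{2t}-1)^{-1/2}\|U\|.\tag{6}$$

*Proof of Theorem 3.* Fix a closed set $\mathcal A\subset\mathbb R^{m\times p}$. Call a subspace of $\mathbb R^n$ *good for $X$* if it contains the rows of some $P\in\mathcal O_{m,n}$ with $PX\in\mathcal A$. Let $\mathcal V_j$ be a uniformly random subspace of dimension $j$, and define
$$f(X)=\sum_{j=m}^n\Pr(\mathcal V_j\text{ is good for }X).\tag{7}$$

The subspace $\mathcal V_j\cap u^\perp$ is uniform of dimension $j-1$. If it is good for $X$, then $\mathcal V_j$ is good for $X+uu^\top V$. The expectation in (5) is therefore at least the sum (7) without its last term, so $f\in\mathcal F_n$.

We have $f\le(n-m+1)1_{\mathcal A^+}$. By rotation invariance, $E_{\gamma_n}f\ge(n-m+1)\gamma_m(\mathcal A)$. Hence
$$\gamma_m(\mathcal A)-\nu(\mathcal A^+)\le\frac{E_{\gamma_n}f-E_\nu f}{n-m+1}.$$

Part (a) now follows from (F1) and Lemma 1, because $\sqrt{1-\tau}\,G+\sqrt\tau Z$ is standard when $Z$ is independent of $(A,G)$.

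For (b), we may assume that the bound is finite. Integration by parts gives
$$\frac d{dt}E_\nu T_tf=-E_\nu\langle X+\nabla\log\pi(X),\nabla T_tf\rangle.$$
Integrate over $t>0$ and use (6).

Inequality (4) is trivial unless $\Sigma\succeq I/2$. In that case apply (a) with $\tau=1/2$ and $A=G(\Sigma-I/2)^{1/2}$, and use (F2). ∎

For Gaussian designs, a constant error can be reduced to a vanishing one.

**Lemma 2.** Let $w=\lceil n^{3/4}\rceil$. If $\delta(\nu_{n-w,\Sigma},\gamma_{m+w})\le1/2$, then $\delta(\nu_{n,\Sigma},\gamma_m)\le Cn^{-1/4}\sqrt{\log n}$.

*Proof.* We first show that if $f\in\mathcal F_n$ and $0\le f\le n$, then
$$\operatorname{Var}_{\gamma_n}f\le Cn\log(2n).\tag{8}$$
We may assume $n\ge3$. Let $f_d$ be the component of $f$ in the $d$th Wiener chaos. By (6), for every $d_0\ge 1$,
$$\sum_{1\le d\le d_0}Ef_d^2\le e^2\operatorname{Var}(T_{1/d_0}f)=2e^2\int_{1/d_0}^\infty E\|\nabla T_tf\|_F^2\,dt\le Cn\log(2d_0).$$

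For the higher chaoses, let $\Pi=I-uu^\top$ and $\mathcal Rf(X)=Ef(\Pi X+uu^\top Z)$. The operator $\mathcal R$ is self-adjoint and acts on the $d$th chaos as $E(\Pi\otimes I_p)^{\otimes d}$. With $N=2n$ and independent copies $\Pi_i$, its norm on that chaos is therefore at most $(E\|\Pi_N\cdots\Pi_1\|^d)^{1/N}$.

Suppose that $\|\Pi_N\cdots\Pi_1x\|^2>1-\eta^2$ for a unit vector $x$. The $N$ successive displacements of $x$ have total squared length less than $\eta^2$. Hence $|\langle u_i,x\rangle|\le r:=2\sqrt N\eta$ for all $i$. A union bound over an $r$-net shows that such an $x$ exists with probability at most
$$(3/r)^n(2r\sqrt n)^N=(12rn)^n.$$
For $r=1/(192n)$ this equals $4^{-N}$. Also $(1-\eta^2)^{d/2}\le4^{-N}$ for $d>d_0=Cn^4$. So $\mathcal R$ has norm at most $1/2$ on these chaoses.

By (5), the function $f-\mathcal Rf$ takes values in $[-n,1]$. It has mean zero, so its second moment is at most $n$. Thus $\sum_{d>d_0}Ef_d^2\le4n$, which proves (8). The bound also holds under $\nu_{n,\Sigma}$, since $\mathcal F_n$ is invariant under right multiplication of the argument.

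Now fix a closed $\mathcal A\subset\mathbb R^{m\times p}$. Let $a_j$ and $a_j'$ be the probabilities of having a compression in $\mathcal A$ under $\gamma_j$ and $\nu_{j,\Sigma}$. Under $\gamma_j$, the function (7) for $j$ rows has mean at least $wa_{j-w}$, and it vanishes with probability at least $1-a_j$. By (8), for $m+w\le j\le n$,
$$(1-a_j)a_{j-w}^2\le\omega^2:=Cn\log(n)/w^2.$$
The same inequality holds for $a'_j$.

If $\gamma_m(\mathcal A)>2\omega$, then $a_{m+w}\ge3/4$. The hypothesis gives $a'_{n-w}\ge1/4$, and then $1-a'_n\le16\omega^2$. In every case $\gamma_m(\mathcal A)-a_n'\le\max\{2\omega,16\omega^2\}$, and (F1) finishes the proof. ∎

### S3 Matching Gram matrices

**Lemma 3.** Fix $L\ge0$, numbers $c_\ell,b_\ell>0$ for $1\le\ell\le L$, and $\xi_0\ge0$, such that
$$\xi_0^2+\sum_\ell c_\ell(b_\ell-1)^2<1.$$
Let $Z_\ell$ and $Z_\ell'$ be standard with $\lceil c_\ell n\rceil$ columns, and with $n$ and $m=\lfloor cn\rfloor$ rows respectively. Let $W$ and $W'$ be GOE of orders $n$ and $m$. Suppose all these matrices are independent.

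If $c>0$ is small enough, then with probability tending to one, for every $r\in[0,\xi_0\sqrt n]$ there is $P\in\mathcal O_{m,n}$ with
$$PZ_\ell Z_\ell^\top P^\top=b_\ell^2Z_\ell'Z_\ell'^\top\quad(1\le\ell\le L),\qquad PWP^\top=W'+2rI.\tag{9}$$
It can be computed in polynomial time from the symmetric matrices in (9).

*Proof.* Put $M_0=W/\sqrt n$ and $M_\ell=Z_\ell Z_\ell^\top/n$. Define
$$\mathcal K=\Big\{(2\xi,c_1x_1^2,\dots,c_Lx_L^2):\ \xi^2+\sum_\ell c_\ell(x_\ell-1)^2\le1\Big\}.$$
The point $y=(2r/\sqrt n,c_1b_1^2,\dots,c_Lb_L^2)$ is the centre of a ball of radius $4\zeta$ contained in $\mathcal K$, where $\zeta>0$ does not depend on $r$.

*Step 1: spectral edges.* Fix a unit vector $a\in\mathbb R^{L+1}$. The spectral distribution of $\sum_\ell a_\ell M_\ell$ converges to a compactly supported law $\mu$ (Silverstein and Bai, 1995). For large $x$, the transform $g=\int(x-z)^{-1}\mu(dz)$ satisfies
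$$x=\frac1g+a_0^2g+\sum_{\ell\ge1}\frac{c_\ell a_\ell}{1-a_\ell g}.$$
By analytic continuation this holds for all $x$ above the right edge $e(a)$ of $\mu$. Throughout that range $g>0$ and $1-a_\ell g>0$, since otherwise the right side would diverge. Now
$$2a_0\xi\le a_0^2g+\frac{\xi^2}g,\qquad a_\ell x_\ell^2\le\frac{a_\ell}{1-a_\ell g}+\frac{(x_\ell-1)^2}g.$$
Summing these gives $e(a)\ge\sup_{z\in\mathcal K}\langle a,z\rangle\ge\langle a,y\rangle+4\zeta$.

*Step 2: scalar compressions.* Take a fine finite net $\mathcal N$ of unit vectors. There is $c'>0$ such that the following holds with probability tending to one. The norms $\|M_\ell\|$ are bounded by a constant, and for each $a\in\mathcal N$ the form $\sum_\ell a_\ell M_\ell$ is at least $e(a)-\zeta$ on a subspace $E_a$ of dimension at least $c'n$.

By (F3), a symmetric form on a space of dimension $2j$ is scalar on some subspace of dimension $j$. Process the points of $\mathcal N$ in turn. Intersect $E_a$ with the orthogonal complements of the previously chosen subspaces and of their images under the $M_\ell$. Then halve the dimension $L+1$ times to make every $M_\ell$ scalar.

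If $\{2^{L+1}+(L+2)|\mathcal N|\}m\le c'n$, this produces matrices $U_a\in\mathcal O_{m,n}$ and bounded vectors $y^a$ with
$$U_aU_{a'}^\top=1\{a=a'\}I,\qquad U_aM_\ell U_{a'}^\top=1\{a=a'\}y_\ell^aI.$$
We have $\langle a,y^a-y\rangle\ge3\zeta$ for each $a\in\mathcal N$. If the net is fine enough, the convex hull of the $y^a$ therefore contains the ball of radius $2\zeta$ about $y$.

*Step 3: matrix weights.* After normalization, the right sides of (9) are $y_\ell I+H_\ell$. With probability tending to one, $\|H_\ell\|\le C\sqrt c\le\zeta/(L+1)$.

Write $y\pm\zeta e_\ell=\sum_aw_a^{\ell,\pm}y^a$ with convex weights, where $e_\ell$ is the $\ell$th coordinate vector. Put
$$C_a=\sum_{\ell,\pm}w_a^{\ell,\pm}\Big(\frac I{2(L+1)}\pm\frac{H_\ell}{2\zeta}\Big)\succeq0.$$
Then $\sum_aC_a=I$ and $\sum_ay_\ell^aC_a=y_\ell I+H_\ell$. Hence $P=\sum_aC_a^{1/2}U_a$ solves (9). ∎

When $p\gg n$, the number of blocks may be unbounded. The next two lemmas merge the very wide blocks into a single GOE matrix. We need the inequality
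$$\big\|\,|sP+F|-sI-(FP^\top+PF^\top)/2\,\big\|\le4\|F\|^2/s\qquad(P\in\mathcal O_{m,n},\ s>0).\tag{10}$$
To prove it, let $H=(FP^\top+PF^\top)/2$. The squares of $|sP+F|$ and $sI+H$ differ by $FF^\top-H^2$, which has norm at most $\|F\|^2$. If $\|F\|\le s/2$, both matrices are at least $sI/2$, so they differ by at most $\|F\|^2/s$. Otherwise the left side of (10) is at most $2\|F\|\le4\|F\|^2/s$.

**Lemma 4.** Let $Z$ be standard $n\times q$ with $q\ge2n$. Then $|Z|$ can be coupled with a GOE matrix $W$ so that
$$E\big\|\,|Z|-\sqrt qI-W/2\,\big\|^2\le Cn^2/q.$$

*Proof.* We use the models of Dumitriu and Edelman (2002). Up to a uniformly random orthogonal conjugation, $|Z|$ is distributed as $|\sqrt qI+F|$. Here $F$ is lower bidiagonal, with independent diagonal entries $\chi_{q-i+1}-\sqrt q$ and subdiagonal entries $\chi_{n-i}$. Likewise, $W$ is distributed as a symmetric tridiagonal matrix with the same subdiagonal and an $N(0,2)$ diagonal.

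Use the same conjugation and the same subdiagonal for both. The quadratic Wasserstein distance between $\chi_j^2-j$ and $N(0,2j)$ is bounded (Rio, 2009). Since
$$\chi_j-\sqrt j=\frac{\chi_j^2-j-(\chi_j-\sqrt j)^2}{2\sqrt j},$$
we can couple $\chi_j-\sqrt j$ with $N(0,1/2)$ with mean squared error $O(1/j)$. Also $\sqrt q-\sqrt{q-i+1}\le n/\sqrt q$. Hence $(F+F^\top-W)/2$ is diagonal, with mean squared norm $O(n^2/q)$. Apply (10) and $E\|F\|^4\le Cn^2$. ∎

From now on, take $\Sigma$ diagonal and $v=1$. Write $\nu_n(b)$ for the law of $ZB^{-1}$, where $Z$ is standard and $B=\operatorname{diag}(b)$. A block of $q_\ell$ columns with common value $b_j=1+d_\ell$ is called *wide* if $|d_\ell|\le1/2$ and $q_\ell|d_\ell|\ge n$.

**Lemma 5.** Let $X\sim\nu_n(b)$. Suppose the columns with $b_j\ne1$ are divided into wide blocks and *main* blocks, where $b$ is constant on each block and each main block has at least $m$ columns. Put $r^2=\sum_{\rm wide}q_\ell d_\ell^2$.

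Suppose that the system (9), for the main blocks and this $r$, is solvable with probability at least $1-\alpha$. Then there are a compression $PX$, a matrix $G\sim\gamma_m$ and an event $\mathcal E$ of probability at least $1-\alpha$ such that
$$E\,\|PX-G\|^2\,1_{\mathcal E}\le Cn\sum_{\rm wide}|d_\ell|.$$

*Proof.* Write the blocks of $X$ as $Z_\ell/(1+d_\ell)$. Couple each wide block with a GOE matrix $W_\ell$ by Lemma 4. Put
$$w_\ell=d_\ell\sqrt{q_\ell}/r,\qquad W=\sum_{\rm wide}w_\ell W_\ell,\qquad N_\ell=W_\ell-w_\ell W.$$
Then $W$ is GOE and is independent of $(N_\ell)$. If there are no wide blocks, let $W$ be an independent GOE matrix.

Let $\mathcal E$ be the event that (9) is solvable. Take $P$ to be a solution on $\mathcal E$, and a fixed matrix otherwise. Since $(N_\ell)$ is independent of the matrices in (9), the matrices
$$W_\ell'=PN_\ell P^\top+w_\ell W'$$
are independent GOE matrices, independent of the main targets $Z_\ell'$. On $\mathcal E$ we have $PW_\ell P^\top=W_\ell'+2d_\ell\sqrt{q_\ell}\,I$.

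For each wide block, use Lemma 4 to couple $W_\ell'$ with a matrix $R_\ell$ distributed as the modulus of a standard $m\times q_\ell$ matrix. Apply (10) to $P|Z_\ell|$, using $E\|\,|Z_\ell|-\sqrt{q_\ell}I\|^4\le Cn^2$. On $\mathcal E$ we obtain
$$|PZ_\ell|=(1+d_\ell)\sqrt{q_\ell}\,I+W_\ell'/2+\Delta_\ell,\qquad R_\ell=\sqrt{q_\ell}\,I+W_\ell'/2+\Delta_\ell',$$
where both remainders have mean squared norm $O(n^2/q_\ell)$. Therefore
$$E\big\|\,|PZ_\ell|/(1+d_\ell)-R_\ell\big\|^2\,1_{\mathcal E}\le C(n^2/q_\ell+nd_\ell^2)\le Cn|d_\ell|.$$

For main blocks put $R_\ell=|Z_\ell'|$, so that the corresponding difference vanishes on $\mathcal E$. With the $O_\ell$ of (F4), let $G_\ell=R_\ell O_\ell$. On columns with $b_j=1$, let $G=PX$. Then $G$ is standard. The squared norm of $PX-G$ is at most the sum of the squared norms of its blocks. ∎

**Lemma 6.** Let $2n\le q\le Cn$, $cn\le m\le n$ and $a>0$, and suppose that
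$$\sqrt n-\sqrt m\ge3|a-1|\sqrt q+2.$$
Let $Z$ and $Z'$ be independent standard matrices of sizes $n\times q$ and $m\times q$. With probability $1-O(n^{-2})$, there is $P\in\mathcal O_{m,n}$ with $PZZ^\top P^\top=a^2Z'Z'^\top$.

*Proof.* Take two discs of radii $\sqrt n$ and $\sqrt q$ whose centres are at distance $x$. Let $N_n(x)$ be the area of their intersection divided by $\pi$. By Heron's formula for the common chord,
$$-N_n'(x)=\frac{\sqrt{\{(\sqrt q+\sqrt n)^2-x^2\}\{x^2-(\sqrt q-\sqrt n)^2\}}}{\pi x}$$
for $\sqrt q-\sqrt n<x<\sqrt q+\sqrt n$. This is the Marchenko–Pastur density of singular values, with total mass $n$.

Define $x_i$ and $x_i'$ by $N_n(x_i)=N_m(x_i')=i-1/2$. By eigenvalue rigidity (Bloemendal et al., 2014, Theorem 2.10), with probability $1-O(n^{-2})$ all singular values of $Z$ and $Z'$ are within $1$ of the corresponding $x_i$ and $x_i'$.

Let $\Delta=\sqrt n-\sqrt m$. A disc of radius $\sqrt m$ lies inside a disc of radius $\sqrt n$ whenever their centres are at most $\Delta$ apart. Hence
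$$N_m(x)\le N_n(x\pm\Delta)\le N_m(x)+n-m.$$
It follows that $x_{i+n-m}+\Delta\le x_i'\le x_i-\Delta$. Multiplying $Z'$ by $a$ moves each singular value by at most $3|a-1|\sqrt q$, so (F3) applies. ∎

### S4 Proofs of attainability

We use three reductions.

**(R1) Removal.** Suppose $b_j<1$ for $j\in J$. Write $X_j=Z_j+F_j$ with independent isotropic Gaussian vectors, where $Z_j$ is standard. Compress onto the orthogonal complement of the $F_j$. This resets these $b_j$ to one, at a cost of $|J|$ rows and with no error. Step (i) of Algorithm 1 draws $F_j$ from its conditional law.

**(R2) Perturbation.** Suppose $b$ and $b'$ have entries in $[\eta,1/\eta]$, with $\|b-b'\|_\infty\le\theta$ and $\|b-b'\|\le\theta\sqrt n$. By (4),
$$\delta(\nu_n(b),\nu_m(b'))\le C_\eta\theta n/(n-m+1).$$

**(R3) Completion.** For $0<\tau\le1/(8\kappa^2)$, put $b_j^\tau=b_j\{(1-\tau)/(1-\tau b_j^2)\}^{1/2}$. Then $b_j^\tau\le3\kappa$ and $|b_j^\tau-b_j|\le C_\kappa\tau|b_j-1|$. If $X^\tau\sim\nu_n(b^\tau)$ and $Z$ is standard and independent, then $\sqrt{1-\tau}X^\tau+\sqrt\tau Z\sim\nu_n(b)$.

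Suppose that, outside an event of probability $\alpha$, some compression $PX^\tau$ with $m$ rows is within operator norm $\zeta\sqrt m$ of a standard matrix $G$. We may take $Z$ independent of $(X^\tau,P,G)$, so $PZ$ is standard and independent of them. Replace $PX^\tau$ by $G$ on the exceptional event and apply Theorem 3(a). This gives
$$\delta(\nu_n(b),\gamma_{m'})\le\alpha+\frac{C\zeta m}{\sqrt\tau\,(m-m'+1)}\qquad(m'\le m).$$

We also need a grid. For $0<\theta<1$, list the numbers $\pm3\kappa(1+\theta)^{-i}$, $i\ge0$, as *levels* $d_1,d_2,\dots$ in order of decreasing modulus. To *round* a vector is to move each nonzero entry toward zero to the nearest level. This changes each entry by at most $\theta$ times its modulus.

Let $q_\ell$ be the number of entries at level $\ell$, and call $q_\ell d_\ell^2$ the *mass* of that level. A level with $|d_\ell|\le1/2$ that is not wide has mass at most $n|d_\ell|$. The tail sum $h(L)=\sum_{\ell>L}|d_\ell|$ tends to zero as $L\to\infty$.

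*Proof of Theorem 1(i), general $p$.* Suppose $\mathcal D\le(1-\epsilon)n$. By Lemma 2, applied after setting aside $\lceil n^{3/4}\rceil$ rows, it suffices to obtain error at most $1/2$ with a number of rows proportional to $n$. Define the *slack* to be the current number of rows minus $\sum_j(b_j-1)^2$. Below, $C$ depends only on $\epsilon$ and $\kappa$.

*Step 1.* Fix $\tau$ so small that $b^\tau$ has slack at least $0.9\epsilon n$, and replace $b$ by $b^\tau$. Apply (R1) to all $b_j<\eta=\epsilon/20$. There are fewer than $n$ of them, and each removal lowers the slack by at most $2\eta$. The slack remains at least $0.8\epsilon n$.

*Step 2.* Take small constants $\theta$ and $\zeta$, and round $b-1$. For each $L$, Step 3 defines a number $c(L)>0$ that depends only on $L,\theta,\epsilon,\kappa$. Choose $L_0<L_1<\cdots$ with
$$h(L_0)\le\theta^2,\qquad h(L_{i+1})\le\zeta^2c(L_i).$$
The total mass is at most $n$. So for some $i\le\theta^{-2}$, the levels in $(L_i,L_{i+1}]$ have total mass at most $\theta^2n$. Set these levels to zero, together with all later levels that are not wide.

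In total, $b$ has changed by at most $C\theta$ in the maximum norm and $3\theta\sqrt n$ in the Euclidean norm, and no $|b_j-1|$ has increased. By (R2), this change costs $\lfloor0.3\epsilon n\rfloor$ rows and an error $C\theta$. Fix $\theta$ so that this error is at most $1/10$. There remain $n'\ge\epsilon n/2$ rows, with slack at least $\epsilon n'/2$.

*Step 3.* The main blocks are the levels $\ell\le L_i$ with $1+d_\ell\ge\eta$. Pad each of them with independent dummy columns, to be discarded at the end, so that its size is $\lceil c_\ell n'\rceil$. Here $c_\ell$ is the smallest positive multiple of $\epsilon/(100\kappa^2L_i)$ with $c_\ell n'\ge q_\ell$. With $r^2$ the total mass of the remaining wide levels,
$$\sum_{\rm main}c_\ell d_\ell^2+r^2/n'\le1-\epsilon/4.$$

For given $L_i$, only finitely many vectors $(c_\ell)$ satisfy this inequality. Let $c(L_i)$ be smaller than every possible $c_\ell$, and small enough for Lemma 3 to hold for all these vectors with $\xi_0^2=1-\epsilon/4-\sum c_\ell d_\ell^2$.

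Put $m=\lfloor c(L_i)n'\rfloor$. Lemmas 3 and 5 give
$$E\|PX-G\|^21_{\mathcal E}\le Cn\,h(L_{i+1})\le C\zeta^2m,\qquad\Pr(\mathcal E)\to1.$$
By Markov's inequality, (R3) applies with $\alpha=1/4$ and with $C\zeta$ in place of $\zeta$. Take $m'=\lfloor m/2\rfloor$ and $\zeta$ small. The total error is then at most $1/2$. Since $i\le\theta^{-2}$, the ratio $m'/n$ is bounded away from zero. ∎

*Proof of Theorem 1(i), Algorithm 1.* Let $p=O(n)$. Step (i) is (R1) with $\eta=\epsilon/20$, and it leaves slack at least $0.8\epsilon n$.

In round $i$ of step (ii), standardize the selected columns and pad them with dummy columns to width $q=2n+p$. Apply Lemma 6 with $a=\exp(\theta2^{-i})$. By (F4), up to total variation error $O(n^{-2})$, the result is again a Gaussian design with independent rows. The selected standard deviations have been multiplied by $a$, and the others are unchanged.

Over all rounds, the square root of the number of rows falls by $O(\theta\sqrt n+\log n)$. Afterwards every $\log b_j$ is within $n^{-2}$ of $\theta\mathbb Z$. By Pinsker's inequality, ignoring this remainder costs $O(\sqrt{np}/n^2)=o(1)$ in total variation.

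Rounding changes $\sum_j(b_j-1)^2$ by $O(\theta p)$, so the slack is at least $\epsilon n/2$ for small $\theta$. The number of distinct values of $b_j$ is now bounded. Pad the blocks as in Step 3 and apply Lemma 3 with $r=0$. By (F4), the output has law $\gamma_m$ up to error $o(1)$. ∎

*Proof of attainability in Theorem 2.* Choose $t'>t$ and small $\tau,\theta>0$ with
$$\sqrt{t'}+r_0/(1-\tau)<\sqrt{1-k-\sqrt\theta}.$$
We have $b_j^\tau-1=\{1+o(1)\}(b_j-1)/(1-\tau)$ uniformly in $j>K$. Starting from $b^\tau$, remove the first $K$ coordinates by (R1). Then round, and set the levels that are not wide to zero.

The sum of $|d_\ell|$ over occupied levels tends to zero. So by (R2), these changes cost $\lfloor\sqrt\theta n\rfloor$ rows and an error $C\sqrt\theta$. Let $n'$ be the remaining number of rows, and let $m'=\lfloor t'n\rfloor$. All remaining blocks are wide, and their total mass $r^2$ satisfies $\sqrt{m'}+r\le\sqrt{n'}-c\sqrt n$ for some $c>0$.

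Consider the disc of radius $\sqrt{n'}$ centred at the origin. Let $x_i$ be the abscissa to the right of which it has area $\pi(i-1/2)$. Define $x_i'$ in the same way for the disc of radius $\sqrt{m'}$ centred at $(r,0)$. By the semicircle law and the convergence of the extreme eigenvalues, the eigenvalues of $W/2$ and $W'/2+rI$ are uniformly within $o_P(\sqrt n)$ of the $x_i$ and $x_i'$.

The second disc stays inside the first under horizontal shifts of size $c\sqrt n$. Hence
$$x_{i+n'-m'}+c\sqrt n\le x_i'\le x_i-c\sqrt n.$$
By (F3), the equation $PWP^\top=W'+2rI$ is solvable with probability tending to one. Lemma 5, with no main blocks, gives $\|PX-G\|=o_P(\sqrt n)$. By (R3), $\limsup\delta_{n,m}\le C\sqrt\theta$. Let $\theta\to0$. ∎

### S5 Proofs of impossibility

**Lemma 7.** Let $Z$ be standard $n\times p$, and let $A=\operatorname{diag}(a_j)$ with all $a_j<1$. Let $g\in\mathbb R^n$ and $h\in\mathbb R^p$ be independent standard vectors. For every $x$,
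$$\Pr\{\lambda_1(ZAZ^\top)>x\}\le2\Pr\Big\{\|g\|^2+\sum_j\frac{a_j}{1-a_j}h_j^2\ge x\Big\}.$$

*Proof.* Discard the zero entries of $A$. Split $y\in\mathbb R^p$ as $(y_+,y_-)$ according to the signs of the $a_j$. Then
$$\lambda_1(ZAZ^\top)=\max_{\|u\|=1,\,y_+}\ \min_{y_-}\ \{2u^\top Zy-y^\top A^{-1}y\}.$$

Let $\xi$ be an independent $N(0,1)$ variable. Compare the processes $u^\top Zy+\xi\|y\|$ and $\|y\|g^\top u+h^\top y$. The covariance of the first exceeds that of the second by
$$(1-\langle u,u'\rangle)(\|y\|\|y'\|-\langle y,y'\rangle)\ge0,$$
with equality when $u=u'$. By the comparison theorem of Gordon (1985), with the same deterministic offsets, the max–min of the first process is stochastically smaller than that of the second. The theorem is applied on finite subsets of a box, followed by a passage to the limit.

Conditioning on $\xi\ge0$ removes the term $\xi\|y\|$ at the cost of the factor two. Finally, use $2\|y\|g^\top u\le\|y\|^2+\|g\|^2$ and optimize each $y_j$ separately. ∎

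*Proof of Theorem 1(ii).* Suppose $n\le(1-\epsilon)\mathcal D$. Take $A=I-B^{-1}$ and $Q=B^2-B$, so that $ZAZ^\top=XQX^\top$. By (3), the random variable on the right of Lemma 7 has mean $n-\mathcal D$ and variance $2n+2\mathcal D$. Also $p\ge\mathcal D>n$. So with probability tending to one,
$$XQX^\top\preceq-(\epsilon\mathcal D/2)I\qquad\text{and}\qquad\|Z\|^2\le9p.$$
On this event, the row space of $X$ misses the open cone
$$\mathcal C=\Big\{x:\ x^\top Qx>-\frac{\epsilon\mathcal D}{18p}\|Bx\|^2\Big\}.$$

For $x\sim N(0,I)$, the variable $x^\top Qx$ has mean zero by (3), and variance $O(\mathcal D)$. Moreover, $\|Bx\|^2\ge p/(4\kappa)$ with probability tending to one. Hence $\mathcal C$ has probability tending to one under every $N(0,v'I)$. This proves $\delta_{n,1}\to1$.

Now consider a kernel whose total variation error is at most $\alpha$ for every $\beta$. Choose a compact $\mathcal C_0\subset\mathcal C$ whose $N(0,v'I)$ probability is $1-o(1)$. Keep $n$ fixed, draw $\beta\sim N(0,T^2I)$, and let $T\to\infty$. The event
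$$\{x'\in\mathcal C_0,\ |y'-x'^\top\beta|\le\sqrt T\}$$
has probability at least $N(0,v'I)(\mathcal C_0)-\alpha$ in the limit.

Given $X$, the projection of $\beta$ onto the kernel of $X$ is independent of $(Y,x',y')$. Suppose the row space of $X$ misses $\mathcal C$, so that its distance $d(X)$ from $\mathcal C_0$ is positive. Then the displayed event has conditional probability at most $1/\{d(X)\sqrt T\}$, which tends to zero. Therefore
$$\alpha\ge N(0,v'I)(\mathcal C_0)-\Pr(\text{the row space meets }\mathcal C)\to1.\qquad∎$$

*Proof of impossibility in Theorem 2.* We first record an edge estimate. Let $G\sim\gamma_m$, and let $A'$ be diagonal with $\|A'\|\to0$ and $\|A'\|_F^2=O(n)$. Then
$$\lambda_1(GA'G^\top)=\operatorname{tr}A'+2\sqrt m\,\|A'\|_F+o_P(n).\tag{11}$$

To see this, round the diagonal of $A'$ and delete the levels that are not wide. Call the result $A''$. By (F2), this changes $GA'G^\top-(\operatorname{tr}A')I$ by $O(\theta n)$ in mean norm. For each wide block, Lemma 4 gives
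$$E\|G_\ell G_\ell^\top-q_\ell I-\sqrt{q_\ell}\,W_\ell\|\le Cn$$
with independent GOE matrices $W_\ell$. Multiply by $d_\ell$ and sum. The result is $\|A''\|_F$ times a GOE matrix, with an error of order $n\sum|d_\ell|=o(n)$. Letting $\theta\to0$ proves (11).

Now put $e_j=b_j-1$ and $\phi=1+\sqrt t/r_0$, and fix a large constant $M$. Set $a_j=-M$ for $j\le K$, and $a_j=\phi e_j/(1+\phi e_j)$ for $j>K$. By Lemma 7,
$$\lambda_1(ZAZ^\top)\le\phi\sum_{j>K}e_j+n\Big(1-\frac{kM}{M+1}\Big)+o_P(n).\tag{12}$$

The first $K$ columns contribute $o_P(n)$ in norm to $GB^2AG^\top$. For the other columns,
$$b_j^2a_j=\phi e_j+\{2\phi-\phi^2+o(1)\}e_j^2,\qquad\sum_{j>K}e_j^2\sim r_0^2n.$$
So (11) gives
$$\lambda_1(GB^2AG^\top)=\phi\sum_{j>K}e_j+n(r_0+\sqrt t)^2+o_P(n).\tag{13}$$

If $G=PX$, then $GB=PZ$, so the left side of (13) is at most that of (12). When $r_0+\sqrt t>\sqrt{1-k}$ and $M$ is large, this event has probability tending to zero under every coupling. ∎

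### S6 Proofs of Theorem 1(iii) and Corollary 1

*Proof of Theorem 1(iii).* Since $v\ge\lambda_p$, the condition $\lambda_p/v\to1$ is equivalent to $\max_jb_j\le1+o(1)$.

For sufficiency, choose $\eta\to0$ so slowly that $\max_jb_j\le1+\eta$, $\mathcal D\le\eta^3n$ and $\eta n\to\infty$. At most $\eta n$ coordinates have $b_j<1-\eta$. Remove them by (R1). Then (R2) resets all the other coordinates to one, at a cost of $\lceil\sqrt\eta\,n\rceil$ rows and an error $O(\sqrt\eta)$.

For necessity, suppose that $m/n\to1$ and that $G=PX$ with probability tending to one. Compression cannot increase the norm of the last column, so $b_p\le1+o(1)$.

Next let $M=Z(I-B)Z^\top-\mathcal DI$. By (3) and (F2),
$$\operatorname{tr}M=O_P(\sqrt{n\mathcal D}),\qquad\|M\|=O_P(n+\sqrt{n\mathcal D}).$$
When $G=PX$, we have $PMP^\top=GB^2(I-B)G^\top-\mathcal DI$. The trace of the right side is
$$-m\sum_j(1-b_j)^2(1+b_j)+O_P(\sqrt{n\mathcal D})\le-m\mathcal D+O_P(\sqrt{n\mathcal D}).$$
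Since $|\operatorname{tr}M-\operatorname{tr}PMP^\top|\le(n-m)\|M\|$, we obtain $m\mathcal D\le o(n)(n+\sqrt{n\mathcal D})$. Hence $\mathcal D=o(n)$. ∎

*Proof of Corollary 1.* By Section 2.1, we may assume that the design $G$ has independent $N(0,v)$ entries. We follow the oracle path argument of Tropp and Gilbert (2007). Put $\vartheta=(2+\epsilon/2)\log(p)/m$, and note that $s=o(m)$.

Run forward regression within $\mathcal S$ only. This path is independent of the columns outside $\mathcal S$. At each of its $s+1$ stages, the fractional reduction offered by such a column is a squared coordinate of a uniform unit vector in dimension at least $m-s$. All of these reductions are at most $\vartheta$, except with probability
$$2p(s+1)e^{-(m-s)\vartheta/2}\to0.$$

Now let $J\subsetneq\mathcal S$ and $k=s-|J|$. Let $\Pi_J$ project onto the columns of $G$ in $J$, and put $a=\|(\Pi_{\mathcal S}-\Pi_J)Y\|^2$. The following statements hold uniformly in $J$, with probability tending to one.

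- The Gram matrix of the columns in $\mathcal S\setminus J$, after projecting out those in $J$, has all eigenvalues $\{1+o(1)\}mv$. Hence one of these columns reduces the residual sum of squares by at least $\{1-o(1)\}a/k$.
- A chi-square tail bound, summed over at most $s^k$ sets $J$ for each $k$, gives $\|(\Pi_{\mathcal S}-\Pi_J)\varepsilon\|^2=o(k\log p)$. Hence $a\ge\{1-o(1)\}mvk\beta_{\min}^2$.
- The current residual sum of squares is at most $a+\{1+o(1)\}m\sigma^2$.

The best fractional reduction within $\mathcal S$ is therefore at least
$$\frac{1-o(1)}{s+\sigma^2/(v\beta_{\min}^2)}>\vartheta.$$
So the unrestricted procedure follows the oracle path and stops at $\mathcal S$. ∎

## References

Bickel, P. J., Kur, G. and Nadler, B. (2018). Projection pursuit in high dimensions. *Proc. Natl. Acad. Sci.* 115.

Bloemendal, A., Erdős, L., Knowles, A., Yau, H.-T. and Yin, J. (2014). Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.* 19.

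Brennan, M. and Bresler, G. (2019). Optimal average-case reductions to sparse PCA: from weak assumptions to strong hardness. *COLT*.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80.

Ćevid, D., Bühlmann, P. and Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. *J. Mach. Learn. Res.* 21.

Dereziński, M. (2023). Algorithmic Gaussianization through sketching. *COLT*.

Dumitriu, I. and Edelman, A. (2002). Matrix models for beta ensembles. *J. Math. Phys.* 43.

Fan, J., Ke, Y. and Wang, K. (2020). Factor-adjusted regularized model selection. *J. Econometrics* 216.

Fan, K. and Pall, G. (1957). Imbedding conditions for Hermitian and normal matrices. *Canad. J. Math.* 9.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50.

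Jia, J. and Rohe, K. (2015). Preconditioning the Lasso for sign consistency. *Electron. J. Stat.* 9.

Jiang, X., Ma, Y. and Wang, H. (2024). Decorrelated forward regression for high dimensional data analysis. arXiv:2408.12272.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. *FOCS*.

Lau, P.-S., Li, C.-K., Poon, Y.-T. and Sze, N.-S. (2018). Convexity and star-shapedness of matricial range. *J. Funct. Anal.* 275.

Li, X. and Fithian, W. (2021). Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388.

Lou, M., Bresler, G. and Pananjady, A. (2025). Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.

Montanari, A. and Zhou, K. (2022). Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv preprint.

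Nouraie, M. and Muller, S. (2026). Decorrelation before variable selection: left and right transforms and their trade-off. arXiv:2611.20420.

Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46.

Rio, E. (2009). Upper bounds for minimal distances in the central limit theorem. *Ann. Inst. H. Poincaré Probab. Statist.* 45.

Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* 54.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.

Tropp, J. A. and Gilbert, A. C. (2007). Signal recovery from random measurements via orthogonal matching pursuit. *IEEE Trans. Inform. Theory* 53.

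Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55.

Wang, X., Dunson, D. B. and Leng, C. (2016). DECOrrelated feature space partitioning for distributed sparse regression. *NeurIPS*.

Wang, X. and Leng, C. (2016). High dimensional ordinary least squares projection for screening variables. *J. R. Stat. Soc. B* 78.

Zhou, S., Lafferty, J. and Wasserman, L. (2007). Compressed regression. arXiv:0706.0534.
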